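# Universal Inference With Compressive Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—For detecting a known signal, $M$ random measurements are worth about as much as all $N$ Nyquist samples at $M/N$ times the signal-to-noise ratio (SNR). We ask when one fixed measurement matrix obeys this rule for every inference task at once, including tasks chosen after the matrix. For a class of $R$ signals and tasks with $A$ possible answers, we show that, allowing a constant factor in SNR, the worst-case excess risk has order $\min\{1,\sqrt{\ln R\,\ln(RA)/M}\}$. Gaussian matrices attain this bound, and no matrix improves on it once $R$ exceeds a fixed power of $N$. Thus, although $\ln R$ measurements preserve all distances, preserving all yes/no questions takes $\ln^2R$. The upper bound extends to arbitrary signal classes. For $K$-sparse signals, binary tasks take $K^2$ measurements, up to logarithmic factors.**

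***Index Terms*—Comparison of experiments, compressive signal processing, Johnson–Lindenstrauss lemma, noise folding, stable embeddings, universal measurements.**

## I. Introduction

### A. From One Task to All Tasks

Davenport, Boufounos, Wakin, and Baraniuk [1] study inference from measurements $y=\Phi(s+n)$. Here $\Phi$ is $M\times N$, the signal $s$ lies in a class $\mathcal S$, and $n$ is white Gaussian noise. They show that if the rescaled projection onto the row space of $\Phi$ is a stable embedding, then the classical bounds for detection and classification survive, with the SNR multiplied by about $M/N$. Their guarantees are deterministic, so the matrix can be built before the problem is known.

They also propose a general principle: random measurements serve tasks that are unknown at acquisition time, at a cost governed by the complexities of the signal class and of the task. Their theorems support this principle one task at a time. We ask for its quantitative form.

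*How many measurements does one fixed matrix need in order to obey the $M/N$ rule for all tasks simultaneously?*

### B. Main Results and Relevance

A task consists of a prior on $\mathcal S$, a set of $A$ actions, and a payoff in $[0,1]$. The benchmark is the best rule that sees all $N$ samples at $\lambda M/N$ times the SNR, where $\lambda<1$ plays the role of the factor $1-\delta$ in [1]. Let $\Delta(\Phi,\mathcal S)$ be the largest amount, over all noise levels and all such tasks, by which the benchmark's expected payoff exceeds that of the best compressive rule. We prove that

$$\sup_{|\mathcal S|\le R}\ \inf_\Phi\ \Delta(\Phi,\mathcal S)\ \asymp\ \min\left\{1,\sqrt{\frac{\lambda\,\ln R\,(\ln R+\ln A)}{M}}\right\} \tag{1}$$

whenever $A\ge2$, $R\ge N^{C}$, $C\ln(RA)\le M\le N/2$, and $1/N\le\lambda\le1/2$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

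The principle of [1] therefore holds, but the two complexities multiply. Even binary tasks require the square of the Johnson–Lindenstrauss (JL) dimension $\ln R$. With no limit on the number of actions, even $N/2$ measurements may fail.

### C. Related Work

The $M/N$ rule, also called noise folding, is known for sparse recovery [2] and for Fisher information [3]. Aishwarya and Li [4] prove that contracting the inputs of a Gaussian channel cannot increase mutual information, so the rule holds for mutual information under any stable embedding. For preserving distances, the JL dimension is optimal [5]. Our lower bounds show that preserving distances does not suffice for general decisions.

Individual composite tests have been analyzed in sparse regression with a random design [6], [7]. There, the hypotheses are fixed before the matrix is drawn. A square-root sparsity barrier also arises for adaptive confidence intervals when the design covariance is unknown [8]. Our barrier applies to every known, fixed matrix.

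At each noise level, $\Delta$ is a deficiency in the sense of Le Cam, restricted to $A$-action problems [9]. Exact preservation of all finite decision problems forces sufficiency; see [10] for a recent discussion. We know of no earlier upper or lower bound of the form (1).

Among our tools, the rank-one case of the embedding in Section II follows from known results [11], [12], and a relative for a single fixed matrix appears in [13]. Inequality (5) is an elementary relative of the Araki–Yamagami inequality [14]. Gaussian interpolation of an entropically smoothed maximum is standard [15]. In our argument, entropic smoothing alone would give $\ln^2R\,\ln A$ measurements. The sharp bound comes from adding a second regularizer and using embeddings of higher rank.

### D. Organization

Section II develops the embedding property that we need. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

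## II. Compressive Measurements and Stable Embeddings

### A. Measurement Model

We write $g$ for a standard Gaussian vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. For a positive semidefinite $N\times N$ matrix $Q$, the *experiment $Q$* consists of observing $Q^{1/2}s+g$. If $Q\succeq Q'$, then experiment $Q'$ can be simulated from experiment $Q$.

Let $n\sim\mathcal N(0,\sigma^2I)$, and let $P_{\Phi^T}$ be the orthogonal projection onto the row space of $\Phi$. Observing $\Phi(s+n)$ is equivalent to the experiment $\sigma^{-2}P_{\Phi^T}$. We rescale the signals so that $\sigma^2=M/N$. The compressive experiment is then

$$G=\frac NM P_{\Phi^T}, \tag{2}$$

and the benchmark is the experiment $\lambda I$. Our upper bounds also cover $G=\Phi^T\Phi$, which models noise added after measurement.

Assume $|\mathcal S|\ge2$, and let $\mathcal T$ be the set of unit secants $(s-s')/\|s-s'\|$ for distinct $s,s'\in\mathcal S$. Define

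$$|v|_{\mathcal T}=\sup_{x\in\mathcal T}\langle v,x\rangle,\qquad \rho(Q)^2=\mathbb E\,|Q^{1/2}g|_{\mathcal T}^2,\qquad w=\rho(I).$$

Standard estimates give $w^2\le C\ln R$ for $R$ signals, and $w^2\le CK\ln(eN/K)$ for the set $\Sigma_K$ of $K$-sparse signals. Rescaling $\mathcal S$ does not change $\mathcal T$, so hypotheses stated in terms of $\mathcal T$ apply to all noise levels at once.

### B. Stable Embeddings of Rank $d$

In the language of [1], $G^{1/2}$ is a $\delta$-stable embedding of $(\mathcal S,\mathcal S)$ if $|x^TGx-1|\le\delta$ on $\mathcal T$. We will need to control several averages of secants together.

Let $\mathcal Z_d$ be the set of $N\times d$ matrices $Z=XO$ such that:

1) $X$ has any finite number of columns, each a multiple of an element of $\mathcal T$;
2) $\|X\|_F\le1$ and $\|O\|\le1$.

For every matrix $B$ with $N$ columns and every $Z\in\mathcal Z_d$,

$$\|BZ\|_F\le\|BX\|_F\le\sup_{x\in\mathcal T}\|Bx\|. \tag{3}$$

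We say that $G$ is *$(\delta,\kappa)$-stable of rank $d$* if

$$|\langle G-I,ZZ^T\rangle|\le\delta\|Z\|_F^2+\kappa\qquad\text{for all }Z\in\mathcal Z_d. \tag{4}$$

### C. Random Matrix Constructions

In this subsection $M\le N$, the entries of $\Phi$ are i.i.d. $\mathcal N(0,1/M)$, and $G$ is either (2) or $\Phi^T\Phi$. We use Gaussian concentration, the Sudakov–Fernique inequality, and Chevet's inequality [16]. The last states that, for a standard Gaussian matrix $\Gamma$ and a fixed matrix $B$,

$$\mathbb E\sup_{x\in\mathcal T}\|B\Gamma x\|\le\|B\|_F+w\|B\|.$$

The point of the next lemma is that $w^2$ and $d$ enter additively.

*Lemma 1:* Let $d\le M$, $m\ge2$, and $r\ge\eta:=\sqrt{(w^2+d+m)/M}$. Define

$$D_r(G)=\sup\{|\langle G-I,ZZ^T\rangle|:\ Z\in\mathcal Z_d,\ \|Z\|_F\le r\}.$$

Then $(\mathbb E D_r(G)^m)^{1/m}\le Cr\eta$.

*Proof:* Suprema below are over the matrices $Z$ in this definition. We first take $G=\Phi^T\Phi$ and bound $\bar D=\mathbb ED_r(G)$, which is finite.

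Let $\Gamma=\sqrt M\,\Phi$, and let $\Gamma'$ be an independent copy. The matrices $(\Gamma\pm\Gamma')/\sqrt2$ are again independent and standard Gaussian. Jensen's inequality therefore gives

$$M\bar D\le\mathbb E\sup\left|\|\Gamma Z\|_F^2-\|\Gamma'Z\|_F^2\right|=2\,\mathbb E\sup|\langle\Gamma Z,\Gamma'Z\rangle|\le4\,\mathbb E\sup\langle\Gamma,\Gamma'ZZ^T\rangle.$$

The last step uses the symmetry of $\Gamma$ and the fact that $Z=0$ is allowed.

Condition on $\Gamma'$. Each $Y=\Gamma'ZZ^T$ has a singular value decomposition $U\Sigma W^T$ in which $U$ and $W$ have $d$ orthonormal columns. For two such matrices,

$$Y-Y'=(U\Sigma-U'\Sigma')W^T+U'\Sigma'(W-W')^T.$$

The second term has Frobenius norm at most $\|\Sigma-\Sigma'\|_F+\|W\Sigma-W'\Sigma'\|_F$. Comparing column norms shows that $\|\Sigma-\Sigma'\|_F\le\|W\Sigma-W'\Sigma'\|_F$. Thus

$$\|Y-Y'\|_F\le\|U\Sigma-U'\Sigma'\|_F+2\|W\Sigma-W'\Sigma'\|_F. \tag{5}$$

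Let $\Gamma_1$ and $\Gamma_2$ be new independent standard Gaussian matrices, of sizes $M\times d$ and $N\times d$. By (5) and the Sudakov–Fernique inequality,

$$\mathbb E\sup\langle\Gamma,Y\rangle\le\sqrt5\,\mathbb E\sup\left[\langle\Gamma_1,U\Sigma\rangle+\langle\Gamma_2,W\Sigma\rangle\right].$$

Since $U\Sigma=\Gamma'ZZ^TW$ and $W\Sigma=Z(\Gamma'Z)^TU$, we have

$$\langle\Gamma_1,U\Sigma\rangle\le r\|\Gamma_1^T\Gamma'Z\|_F,\qquad\langle\Gamma_2,W\Sigma\rangle\le\|\Gamma_2^TZ\|_F\,\|\Gamma'Z\|_F.$$

Now average over $\Gamma'$ as well. From (3), Chevet's inequality, and $\mathbb E\|\Gamma_1\|\le2\sqrt M$,

$$\mathbb E\sup\|\Gamma_1^T\Gamma'Z\|_F\le\sqrt M(\sqrt d+2w),\qquad\mathbb E\sup\|\Gamma_2^TZ\|_F\le\sqrt d+w.$$

Also, $\mathbb E\sup\|\Gamma'Z\|_F\le\sqrt{M(r^2+\bar D)}$, and $\Gamma'$ is independent of $\Gamma_2$. Altogether $\bar D\le C\eta(r+\sqrt{\bar D})$. As $r\ge\eta$, this implies $\bar D\le Cr\eta$.

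For higher moments, put

$$f=\sup\left|\sqrt{\|\Phi Z\|_F^2+r^2}-\sqrt{\|Z\|_F^2+r^2}\right|.$$

Then $2rf\le D_r(G)\le f(f+3r)$, so $\mathbb Ef\le C\eta$. Since $\|Z\|\le1$, the function $f$ is $M^{-1/2}$-Lipschitz in $\Gamma$. Concentration gives $(\mathbb Ef^{2m})^{1/(2m)}\le C\eta$, which proves the lemma for $\Phi^T\Phi$.

Finally, rotation invariance gives $\mathbb E[\Phi^T\Phi\mid P_{\Phi^T}]=(N/M)P_{\Phi^T}$. Since $D_r(\cdot)^m$ is convex, Jensen's inequality transfers the bound to (2). ■

*Lemma 2:* Fix $\delta,\beta\in(0,1)$ and set $\omega=w^2+\ln(2/\beta)$. If $M\ge C(\omega+d)$, then with probability at least $1-\beta$:

1) $x^TGx\ge1/2$ for all $x\in\mathcal T$;
2) $G$ is $(\delta,\kappa)$-stable of rank $d$, with $\kappa=C(\omega+d)/(\delta M)$;
3) $\rho(G)^2\le C\omega$.

*Proof:* Take $m=\ln(8/\beta)$. By Lemma 1 and Markov's inequality, there is an absolute constant $C_1\ge1$ such that, for each $r\ge\eta$, we have $D_r(G)\le C_1r\eta$ with probability at least $1-e^{-m}$. Taking $r=1$ and $Z=[x,0,\dots,0]$ gives the first claim.

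Next take $r=C_1\eta/\delta$, so that $D_r(G)\le\delta r^2=C_1^2\eta^2/\delta$. This proves (4) when $\|Z\|_F\le r$. If $\|Z\|_F>r$, we apply the same bound to $rZ/\|Z\|_F\in\mathcal Z_d$ and obtain an error of at most $\delta\|Z\|_F^2$.

For the third claim, let $\theta$ be uniform on the sphere, and let $\chi_k$ denote an independent chi variable with $k$ degrees of freedom. In the two models, $G^{1/2}g$ has the law of $\sqrt{N/M}\chi_M\theta$ and of $\chi_Mg/\sqrt M$, respectively. Since $g$ has the law of $\chi_N\theta$ and $\mathbb E\chi_N^m\ge N^{m/2}$, in both cases

$$\mathbb E\rho(G)^m\le\mathbb E|G^{1/2}g|_{\mathcal T}^m\le\mathbb E(\chi_M/\sqrt M)^m\;\mathbb E|g|_{\mathcal T}^m\le\left(C(w+\sqrt m)\right)^m.$$

Apply Markov's inequality again. The total failure probability is at most $3e^{-m}<\beta$. ■

## III. Universal Inference With Compressive Measurements

### A. Problem Setup and Applications

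A *task* with $A\ge2$ actions is a prior $\pi$ on $\mathcal S$ together with measurable payoffs $u_1,\dots,u_A:\mathcal S\to[0,1]$. Its *value* in experiment $Q$ is

$$V(Q)=\mathbb E\max_a\mathbb E[u_a(s)\mid y],\qquad y=Q^{1/2}s+g,\quad s\sim\pi.$$

Thus $\Delta(\Phi,\mathcal S)$ is the supremum of $V(\lambda I)-V(G)$ over noise levels and tasks. This framework includes composite detection, classification with unequal costs, support estimation, and inference in the presence of nuisance signals.

It suffices to bound differences of values for finitely supported priors. To see this, partition $\mathcal S$ into finitely many cells of diameter at most $\zeta$ and one cell of mass at most $\zeta$. Replace each cell by one of its points, carrying the cell's mass and average payoffs. The expected payoff of any rule changes by at most $(1+\|Q\|^{1/2})\zeta$, and $\zeta$ is arbitrary.

Accordingly, let $\pi$ put mass $\pi_i>0$ on finitely many points $s_i$, and write $u_{ia}=u_a(s_i)$. Set $d=\lceil\ln A\rceil$.

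### B. Theory

We first smooth the maximum over actions so that its curvature is effectively confined to $d$ directions.

*Lemma 3:* For each $\tau\in(0,1]$ there is a smooth function $\Psi$ on the positive orthant, homogeneous of degree one and with bounded gradient, that has the following properties. For every positive probability vector $\mu$,

$$\Big|\Psi(\mu)-\max_a\sum_i\mu_iu_{ia}\Big|\le\tau,$$

and the matrix $H_{ij}=\tau\sqrt{\mu_i\mu_j}\,\partial_{ij}\Psi(\mu)$ satisfies

$$H\sqrt\mu=0,\qquad0\preceq H\preceq I,\qquad\operatorname{tr}H\le d. \tag{6}$$

*Proof:* For a probability vector $p$ on the actions, define

$$F_i(p)=(up)_i-\frac\tau2(up)_i^2-\frac\tau d\sum_ap_a\ln p_a,\qquad\Psi(L)=\max_p\sum_iL_iF_i(p).$$

The approximation bound holds because $0\le(up)_i\le1$ and the entropy of $p$ is at most $d$. The function $\Psi$ is convex and homogeneous, which gives $H\succeq0$ and $H\sqrt\mu=0$ once smoothness is established.

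The entropy term makes the maximizer $p$ unique and interior, and makes the Hessian in $p$ negative definite. By the implicit function theorem, $p$ is smooth in $L$, and

$$\partial_i\Psi=F_i(p),\qquad\partial_{ij}\Psi=\langle\nabla F_i,W^{-1}\nabla F_j\rangle.$$

Here gradients and inverses are taken on the space $\{q:\sum_aq_a=0\}$, and $W=-\sum_iL_i\nabla^2F_i$. At $L=\mu$,

$$q^TWq=\tau\sum_i\mu_i(uq)_i^2+\frac\tau d\sum_a\frac{q_a^2}{p_a}.$$

Let $h\perp\sqrt\mu$. The entropy part of $\nabla F_i$ does not depend on $i$, so it cancels from $\sum_ih_i\sqrt{\mu_i}\,\nabla F_i$. With $J_{ia}=\sqrt{\mu_i}\,(1-\tau(up)_i)\,u_{ia}$, it follows that

$$h^THh=\max_{\sum_aq_a=0}\Big\{2h^TJq-\sum_i\mu_i(uq)_i^2-\frac1d\sum_a\frac{q_a^2}{p_a}\Big\}.$$

The first penalty is at least $\|Jq\|^2$, so $h^THh\le\|h\|^2$. Keeping only the second penalty and dropping the constraint gives $h^THh\le d\sum_ap_a(J^Th)_a^2$. Summing this over an orthonormal basis of the orthogonal complement of $\sqrt\mu$ yields $\operatorname{tr}H\le d\sum_ap_a\sum_iJ_{ia}^2\le d$. ■

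In experiment $Q$, let $\mu$ be the posterior, and set $\widetilde V(Q)=\mathbb E\Psi(\mu)$. Then $|\widetilde V-V|\le\tau$. Let $\hat s$ be a point $s_i$ that minimizes $\|y-Q^{1/2}s_i\|$, and let $X$ have columns $\sqrt{\mu_i}(s_i-\hat s)$. These columns are multiples of secants, and $\mathbb E\|X\|_F^2=\mathbb E\|s-\hat s\|^2$.

The definition of $\hat s$ gives $\|Q^{1/2}(\hat s-s)\|^2\le2\langle Q^{1/2}g,\hat s-s\rangle$. Hence, if $x^TQx\ge1/4$ on $\mathcal T$, then

$$\|s-\hat s\|\le8\,|Q^{1/2}g|_{\mathcal T}. \tag{7}$$

*Lemma 4:* Let $Q_t=(1-t)Q_0+tQ_1$ with $Q_0,Q_1\succeq0$. Then

$$\widetilde V(Q_1)-\widetilde V(Q_0)=\frac1{2\tau}\int_0^1\mathbb E\,\langle Q_1-Q_0,\,XHX^T\rangle\,dt, \tag{8}$$

where $X$, $H$, and the expectation refer to experiment $Q_t$.

*Proof:* Put $B_{ij}=s_i^TQ_ts_j$ and $L_i=\pi_i\exp(\xi_i-B_{ii}/2)$, where $\xi_i=\langle y,Q_t^{1/2}s_i\rangle$. Let $\mathbb E_0$ denote expectation under $y\sim\mathcal N(0,I)$, so that $\xi\sim\mathcal N(0,B)$. The true law of $y$ has density $\sum_iL_i$ with respect to this reference law, and $\mu=L/\sum_iL_i$. By homogeneity, $\widetilde V(Q_t)=\mathbb E_0\Psi(L)$.

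Differentiate using Gaussian integration by parts. This is justified because, by Lemma 3, $\Psi(L)$ and its first two derivatives in $\xi$ are bounded by a multiple of $\sum_iL_i$. The terms involving first derivatives of $\Psi$ cancel against the derivative of $-B_{ii}/2$, leaving

$$\frac d{dt}\widetilde V(Q_t)=\frac12\sum_{i,j}\dot B_{ij}\,\mathbb E_0[L_iL_j\partial_{ij}\Psi(L)]=\frac1{2\tau}\,\mathbb E\sum_{i,j}\sqrt{\mu_i\mu_j}\,H_{ij}\,s_i^T(Q_1-Q_0)s_j.$$

Since $H\sqrt\mu=0$, we may replace every $s_i$ by $s_i-\hat s$. Integrating over $t$ proves (8). ■

We can now give a deterministic guarantee.

*Theorem 1:* Let $\lambda\in(0,1)$, $\delta=(1-\lambda)/2$, and $\kappa>0$. Suppose that $G$ is $(\delta,\kappa)$-stable of rank $\lceil\ln A\rceil$ and that $x^TGx\ge1/2$ on $\mathcal T$. Put $\rho=\max\{w,\rho(G)\}$. Then, at every noise level and for every task with $A$ actions,

$$V(\lambda I)-\epsilon\le V(G)\le V(\lambda^{-1}I)+\epsilon \tag{9}$$

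with $\epsilon=32\rho\sqrt{\lambda\kappa}$.

*Proof:* Let $(G_0,G_1)$ be either $(I,G)$ or $(G,I)$. In both cases, (4) implies

$$\langle G_1-(1-\delta)G_0,\,ZZ^T\rangle\ge-\kappa\qquad\text{on }\mathcal Z_d.$$

We apply Lemma 4 with $Q_0=\lambda G_0+\delta G_1$ and $Q_1=G_1$. Since $(1-\delta)^2\ge\lambda$,

$$Q_1-Q_0\succeq\frac\lambda{1-\delta}\left(G_1-(1-\delta)G_0\right).$$

Therefore $\langle Q_1-Q_0,ZZ^T\rangle\ge-2\lambda\kappa$ on $\mathcal Z_d$.

By (6), the eigenvalues of $H$ lie in $[0,1]$ and sum to at most the integer $d$. Hence $H$ is a convex combination of orthogonal projections of rank at most $d$. Each of these is $OO^T$ for a matrix $O$ with $d$ columns and $\|O\|\le1$. If $X\ne0$, then $XO/\|X\|_F\in\mathcal Z_d$. It follows that

$$\langle Q_1-Q_0,\,XHX^T\rangle\ge-2\lambda\kappa\|X\|_F^2.$$

Next, $Q_t=aG_0+bG_1$ with $a,b\ge0$ and $1/2\le a+b\le1$, so (7) applies. The vector $Q_t^{1/2}g$ has the law of $\sqrt a\,G_0^{1/2}g+\sqrt b\,G_1^{1/2}g'$, where $g'$ is an independent copy of $g$. Thus $\rho(Q_t)\le\sqrt2\rho$ and $\mathbb E\|X\|_F^2\le128\rho^2$.

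Combining these bounds with (8) and $Q_0\succeq\lambda G_0$, we obtain

$$V(G_1)\ge V(\lambda G_0)-2\tau-\frac{128\lambda\kappa\rho^2}\tau.$$

Choose $\tau=8\rho\sqrt{\lambda\kappa}$; if this exceeds one, (9) is trivial. The pair $(I,G)$ gives the left inequality in (9). The pair $(G,I)$, applied to the class $\lambda^{-1/2}\mathcal S$, gives the right one. ■

*Theorem 2:* Fix $\mathcal S\subset\mathbb R^N$, $A\ge2$, and $\lambda,\beta\in(0,1)$. Let $\omega=w^2+\ln(2/\beta)$, and let $\Phi$ be Gaussian as in Section II-C, with $C(\omega+\ln A)\le M\le N$. With probability at least $1-\beta$, (9) holds simultaneously for all noise levels and all tasks with $A$ actions, with

$$\epsilon=C\sqrt{\frac\lambda{1-\lambda}\cdot\frac{\omega\,(\omega+\ln A)}M}. \tag{10}$$

*Proof:* Combine Lemma 2 with Theorem 1. ■

The guarantee can also be stated without priors.

*Corollary 1:* On the event of Theorem 2, fix any payoffs $u_1,\dots,u_A$ and any decision rule for the benchmark experiment. There is a randomized compressive rule whose expected payoff is at least that of the given rule minus $\epsilon$, at every $s\in\mathcal S$.

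*Proof:* Randomized rules form a convex, weak-* compact subset of $L^\infty(\mathbb R^N)^A$. On this set the expected payoff at each $s$ is linear and continuous. For any finite subset of $\mathcal S$, inequality (9) and the minimax theorem provide a rule that works at all of its points. Compactness then provides one rule for all of $\mathcal S$. ■

The ordinary stable embedding of [1] also gives a universal guarantee, provided $\delta$ is small enough. This version needs no slack in SNR and applies to structured matrices as well.

*Corollary 2:* Suppose that $|\mathcal S|=R$ and that $G^{1/2}$ is a $\delta$-stable embedding of $(\mathcal S,\mathcal S)$, with $0<\delta\le1/2$. Then every task with $A$ actions satisfies

$$|V(G)-V(I)|\le C\sqrt{\delta\ln R}\;(\ln A)^{1/4}.$$

*Proof:* Apply Lemma 4 with $Q_0=I$ and $Q_1=G$, and write $r_i=\|s_i-\hat s\|$. Polarization gives

$$|(s_i-\hat s)^T(G-I)(s_j-\hat s)|\le\tfrac32\delta(r_i^2+r_j^2),$$

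so $\|X^T(G-I)X\|_F\le3\delta(\sum_i\mu_ir_i^4)^{1/2}$. By (6), $\|H\|_F\le\sqrt d$.

The quantity $|Q_t^{1/2}g|_{\mathcal T}$ is a maximum of at most $R^2$ centered Gaussians of variance at most $3/2$. Hence (7) gives $\mathbb E\|s-\hat s\|^4\le C\ln^2R$. Therefore $|V(G)-V(I)|\le2\tau+C\delta\sqrt d\,(\ln R)/\tau$, and we optimize over $\tau$. ■

### C. Discussion

The binary case is a JL lemma for Gaussian mixtures. Given two distributions $\pi_1,\pi_2$ on $\mathcal S$, take $\pi=(\pi_1+\pi_2)/2$ and $u_a=\frac12\,d\pi_a/d\pi$. Then $2V(Q)-1$ is the total variation distance between the two resulting mixtures. Thus one projection to $O(\epsilon^{-2}\ln^2R)$ dimensions preserves this distance for *all* pairs of mixtures centered on $R$ given points, up to an additive $\epsilon$ and any fixed slack in the noise variance.

The proof also explains the two factors in (10). The factor $\omega$ bounds the squared radius of the posterior. The factor $(\omega+\ln A)/M$ bounds the fraction of that squared radius that can be hidden from $\Phi$ in $\ln A$ directions.

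## IV. Limits of Inference With Compressive Measurements

### A. Problem Setup

We now let $\Phi$ be any $M\times N$ matrix, possibly designed with full knowledge of $\mathcal S$. The matrix $G$ in (2) satisfies

$$\operatorname{rank}G\le M,\qquad\operatorname{tr}G\le N,\qquad\|G\|\le N/M.$$

We will ask about the component of the signal in the null space of $\Phi$. Since $\Phi$ may be nearly isometric on $\mathcal S$, the noiseless measurements may determine this component exactly. We must show that the noisy measurements reveal almost nothing about it.

### B. Theory

*Theorem 3:* Suppose that $N\ge2M$ and $R\ge N^C$. There is a set $\mathcal S\subset\mathbb R^N$ of at most $R$ signals with the following property. For every $\Phi$ and every $A$ with $2\le A\le e^M$, some task with at most $A$ actions satisfies

$$V(G)\le\frac12+R^{-1/200} \tag{11}$$

and, for all $\lambda>0$,

$$V(\lambda I)\ge\frac12+c\min\left\{1,\sqrt{\frac{\lambda\ln R\,\ln(RA)}M}\right\}. \tag{12}$$

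*Proof:* Put $\ell=(\ln R)/25$. By taking $C$ large, we may assume that $\ell$ exceeds any given constant.

*The signal class.* Let $\gamma=\mathcal N(0,\frac\ell{2M}I_{2M})$. Consider all intersections of at most four sets of the form $\{q>0\}$ or $\{q\ge0\}$, where $q$ is a polynomial of degree at most two on $\mathbb R^{2M}$. This family has Vapnik–Chervonenkis dimension $O(M^2)$.

For a family of dimension $D$, the expected uniform error of the empirical measure of $k$ samples is $O(\sqrt{D/k})$ [16, Ch. 8]. Hence there are $\lceil\sqrt R\rceil$ points whose empirical measure $\hat\gamma$ satisfies

$$|\hat\gamma(E)-\gamma(E)|\le O(MR^{-1/4})\le e^{-5\ell} \tag{13}$$

for every set $E$ in the family. Form $\mathcal S$ by placing a copy of these points in each of $\lfloor N/(2M)\rfloor$ disjoint blocks of $2M$ coordinates. Then $|\mathcal S|\le R$.

*The task.* Given $\Phi$, choose a block on which the principal submatrix of $G$ has trace at most $4M$, and identify this block with $\mathbb R^{2M}$. Its intersection with $\ker G$ has dimension at least $M$. Let

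$$d=\min\{\lfloor\log_2A\rfloor,M\}\ge\tfrac12\ln A,$$

and let $z(s)\in\mathbb R^d$ list the coordinates of $s$ along $d$ orthonormal vectors in that intersection. Define

$$E=\left\{s:\ s^TGs\le4\ell,\quad\|z(s)\|^2\ge\frac\ell{2M}\max\{\ell,d/2\}\right\}.$$

Under $\gamma$ the two conditions are independent. The first has probability at least $1/2$, by Markov's inequality. The second has probability at least $e^{-\ell}/12$. Indeed, $\Pr(\chi_d^2\ge d/2)\ge1/12$ by the Paley–Zygmund inequality, and $\Pr(\chi_1^2\ge\ell)\ge e^{-\ell}/12$. By (13), $\hat\gamma(E)\ge e^{-\ell}/25$.

Our prior is $\hat\gamma$ conditioned on $E$. The actions are the vectors $a\in\{\pm1\}^d$, with payoffs

$$u_a(s)=\tfrac12+\tfrac12\operatorname{sgn}\langle a,z(s)\rangle.$$

*The compressive value.* Let $\Lambda=\exp(\langle y,G^{1/2}s\rangle-s^TGs/2)$. With $\mathbb E_0$ as in Lemma 4,

$$2V(G)-1=\frac1{\hat\gamma(E)}\,\mathbb E_0\max_a\int_E\operatorname{sgn}\langle a,z(s)\rangle\,\Lambda\,d\hat\gamma(s).$$

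When $s\in E$ is the true signal, $\ln\Lambda$ is Gaussian with mean at most $2\ell$ and variance at most $4\ell$. It therefore exceeds $3\ell$ with probability at most $e^{-\ell/8}$. Consequently, replacing $\Lambda$ by $\min\{\Lambda,e^{3\ell}\}$ changes the right side by at most $e^{-\ell/8}$.

For fixed $y$ and $a$, the truncated integral equals

$$\int_0^{e^{3\ell}}\left[\hat\gamma(E_t^+)-\hat\gamma(E_t^-)\right]dt,\qquad E_t^\pm=E\cap\{\Lambda>t\}\cap\{\pm\langle a,z(s)\rangle>0\}.$$

The reflection that negates $z(s)$ preserves $\gamma$, $E$, and $\Lambda$. Hence $\gamma(E_t^+)=\gamma(E_t^-)$. Both sets are covered by (13), so the integral is at most $2e^{-2\ell}$. Thus $2V(G)-1\le e^{-\ell/8}+50e^{-\ell}\le2e^{-\ell/8}$, which is (11).

*The benchmark value.* Fix $s\in E$ and put $x=\sqrt\lambda\,z(s)$. The benchmark observes $x+g$ and may choose $a_j=\operatorname{sgn}(x_j+g_j)$. These choices are independent. For $x_j\ne0$, the odds that $a_j$ has the sign of $x_j$ are

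$$\frac{\mathbb Ee^{|x_j||g_1|}}{\mathbb Ee^{-|x_j||g_1|}}\ge e^{|x_j|/2}.$$

Let $b=\min\{1/4,1/\|x\|\}$. Lowering these odds to $e^{2b|x_j|}$ can only decrease $\mathbb E\operatorname{sgn}\langle a,x\rangle$, and it gives $a$ a law proportional to $e^{b\langle a,x\rangle}$. Let $Y=\sum_j\pm x_j$, with independent fair signs. Khintchine's inequality $\mathbb E|Y|\ge\|x\|/\sqrt3$ yields

$$\mathbb E\operatorname{sgn}\langle a,x\rangle\ge\frac{\mathbb E\sinh(b|Y|)}{\mathbb Ee^{bY}}\ge\frac{b\|x\|}{\sqrt3}\,e^{-b^2\|x\|^2/2}\ge\frac{\min\{1,\|x\|\}}{12}.$$

On $E$ we have $\|x\|^2\ge c\lambda\ln R\,\ln(RA)/M$, and (12) follows. ■

*Corollary 3:* Equation (1) holds in the range stated there.

*Proof:* The upper bound is Theorem 2 with $\beta=1/2$ and $w^2\le C\ln R$, together with the trivial bound $\Delta\le1$. For the lower bound, subtract (11) from (12). When $\lambda\ge1/N$, the last term of (12) is at least $c/N$. This exceeds $2R^{-1/200}$ if $C$ is large enough. ■

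Quadratic growth also occurs for the standard sparse model. We use the Kashin–Tzafriri selection theorem (see [17]): if $B$ has $N$ columns and $1\le k\le N$, then some $k$ of its columns form a submatrix with squared operator norm at most $C(k\|B\|^2+\|B\|_F^2)/N$.

*Theorem 4:* Let $M<N$, $1\le K\le N$, and $0<\lambda\le1$. For every $\Phi$ there is a binary task on $\Sigma_K$ such that

$$V(\lambda I)-V(G)\ge c\,\lambda^{3/4}\min\{1,K/\sqrt M\}.$$

*Proof:* Apply the selection theorem to $G^{1/2}$. It gives a set $\Omega$ of $M+1$ indices whose principal submatrix satisfies $\|G_\Omega\|\le C_0$, where $C_0\ge1$ is absolute. Choose $v\in\ker G$ supported on $\Omega$ with $\|v\|_1=1$. Then $(M+1)^{-1/2}\le\|v\|\le1$. Set

$$k=\min\{K,\lfloor1/\|v\|\rfloor\},\qquad b^2=\frac{\sqrt\lambda}{16\,C_0^{3/2}}.$$

Let $x_1,x_2,\dots$ be independent, each equal to $\operatorname{sgn}(v_i)e_i$ with probability $|v_i|$. The signal is $s=\pm b(x_1+\dots+x_k)\in\Sigma_K$, with a fair sign. The task is to guess this sign, which equals $\operatorname{sgn}\langle v,s\rangle$.

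Let $\Lambda_\pm$ be the densities of $\pm bG^{1/2}x_1+g$ with respect to $\mathcal N(0,I)$. The squared total variation distance between these two laws is at most

$$\tfrac14\,\mathbb E_0(\Lambda_+-\Lambda_-)^2=\mathbb E\sinh(b^2x_1^TGx_2)=\sum_{i,j}v_iv_j\sinh(b^2G_{ij}).$$

Expand $\sinh$ in its power series. The linear term vanishes because $Gv=0$. The $m$th entrywise power of $G_\Omega$ is a principal submatrix of its $m$th Kronecker power, so it has norm at most $C_0^m$. Since $C_0b^2\le1$, the sum is at most $(C_0b^2)^3\|v\|^2$. Reversing the signs of the $k$ summands one at a time now gives

$$2V(G)-1\le k\,C_0^{3/2}b^3\|v\|=\tfrac1{16}\sqrt\lambda\,bk\|v\|.$$

For the benchmark, use the test $\operatorname{sgn}\langle v,y\rangle$. Put $Y=\sqrt\lambda\,b\sum_{j\le k}\langle v,x_j\rangle/\|v\|$. This is a sum of $k$ independent variables in $[0,1]$, and $\mathbb EY=\sqrt\lambda\,bk\|v\|\le1$. Using $e^{-t}\le1-t/2$ on $[0,1]$, we find

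$$2V(\lambda I)-1\ge\Pr(|g_1|\le Y)\ge\tfrac12\left(1-\mathbb Ee^{-Y}\right)\ge\tfrac12\left(1-e^{-\mathbb EY/2}\right)\ge\tfrac18\sqrt\lambda\,bk\|v\|.$$

Subtract the two bounds, and note that $k\|v\|\ge\min\{1/2,K/\sqrt{M+1}\}$. ■

### C. Discussion

The gap between distances and decisions can be as large as possible. Take $A=2$ in Theorem 3, keep $\lambda$ fixed, and let $\ln R\ll M\ll\ln^2R$. With high probability, a Gaussian matrix preserves all distances in $\mathcal S$ to within a factor $1+o(1)$. In the proof, however, $d=1$ and $|x|\ge\ell\sqrt{\lambda/(2M)}\to\infty$. The benchmark therefore answers a certain yes/no question with probability tending to one, while every compressive rule is asymptotically no better than a coin toss.

Equation (1) also gives the exchange rate between measurements and SNR. A receiver with only $M\asymp\ln R$ measurements can still handle all binary tasks to a fixed small accuracy. In the worst case, it must then give up an additional factor of order $\ln R$ in SNR, and this factor suffices.

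For $K$-sparse signals, fixed $\lambda<1$, and sufficiently small $\epsilon$, Theorems 2 and 4 place the measurement requirement for binary tasks between the orders $\min\{N,K^2/\epsilon^2\}$ and $K^2\ln^2(eN/K)/\epsilon^2$. In particular, once $K\ge\sqrt N$, no matrix with fewer than $N$ rows obeys the $M/N$ rule for all binary tasks, although stable recovery may need far fewer rows.

## V. Conclusion

We have determined, up to constants, the worst-case cost of making one compressive sensor serve all later inference tasks on a finite signal class. The number of measurements scales as $\ln R\,(\ln R+\ln A)/\epsilon^2$, and Gaussian matrices are optimal.

Three questions remain open. Our bounds for sparse signals differ by logarithmic factors. We have not shown that the factor $(1-\lambda)^{-1}$ in (10) is necessary as $\lambda\to1$. Finally, Corollary 1 establishes the existence of a compressive rule, but it does not convert an efficient Nyquist-rate algorithm into an efficient compressive one.
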